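\documentclass[journal,twoside,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Distributed Protocol for the Whole $H_2/H_\infty$ Consensus Trade-off: A Complementary Design with a Sharp Long-Run Performance Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $H_2$ and $H_\infty$ consensus of identical linear agents on a connected undirected graph, for which Li, Jiao and Chen gave a two-step complementary design under sufficient conditions. We first determine exactly which pairs of levels are solvable by linear control. We then construct an adaptive second step that serves all these pairs at once. Its performance is measured by long-run average power under two simultaneous inputs: Gaussian white noise of unknown intensity, which enters the measurements, and an independent disturbance with bounded fourth moments. For every $\eps>0$, one distributed protocol using relative outputs meets every solvable pair of squared levels up to an additive $\eps$ and the factor
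$\kappa_*=2\cos\frac{\pi}{7}\,(2\cos\frac{\pi}{7}-1)^2\approx1.1588$.
The same protocol is within $\eps$ of the optimal squared $H_2$ or $H_\infty$ level when only the corresponding input is present. No smaller factor works for all agent models, even with centralized nonlinear control, and no finite factor works with linear time-invariant control. The factor is $1$ if every sinusoidal motion hidden from the measurements is also hidden from the performance output.
\end{abstract}

\begin{IEEEkeywords}
Consensus, distributed control, robust control, adaptive control, $H_2$ control, $H_\infty$ control.
\end{IEEEkeywords}

\section{Introduction}

A network of agents has to cope both with random noise and with disturbances that have no statistical model. The $H_2$ norm measures the effect of the former, and the $H_\infty$ norm that of the latter. Reducing one norm usually increases the other \cite{zhou94}. The right compromise depends on the relative size of the two inputs, which the designer seldom knows.

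For consensus networks, performance regions for both norms were studied in \cite{li11}, and suboptimal $H_2$ output feedback protocols were designed in \cite{jiao20}. A dissipativity-based synthesis for agents with different objectives was recently given in \cite{jang26}. For a single plant, the mixed problem is convex in the Youla parameter \cite{scherer95}; see \cite{malik24,pai26} for recent results on its solution. These methods produce a controller for one chosen specification. Regret-optimal control \cite{hajar23} replaces the two norms by a comparison with a noncausal benchmark. Online control \cite{sim20} competes with many linear controllers, but for costs that depend on measured signals. The consensus error considered here is not measured.

The closest work is that of Li, Jiao and Chen \cite{ljc}. Building on the single-plant structures of \cite{zhouren,chen19}, developed further in \cite{mocc}, they design an outer loop for $H_2$ consensus and add a residual-driven inner loop for $H_\infty$ consensus. Their aim is to avoid the trade-off. Their design conditions \cite[Theorems 2 and 4]{ljc} are only sufficient, however, and the $H_2$ bound is proved only with the inner loop switched off. As noted in \cite[Remark 5]{ljc}, that loop lets in additional noise.

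In this paper, we determine how far the trade-off can be avoided for identical linear agents on a connected undirected graph. The outer loop of \cite{ljc} is kept, with any stabilizing gains. The inner loop is redesigned and exchanges additional signals between neighbors. There are three results.

Firstly, Theorem~\ref{th1} gives a necessary and sufficient condition for the problem of \cite{ljc}. A linear inner loop achieves every pair $(\gamma_2,\gamma_\infty)$ that a centralized linear time-invariant (LTI) controller achieves.

Secondly, and mainly, Theorem~\ref{th2} shows that the pair need not be chosen. One adaptive inner loop meets all solvable pairs, up to a factor $\sqrt{\kappa_*}\approx1.0765$ in the levels and an arbitrarily small additive error. The factor disappears when only one of the two inputs acts, and it disappears altogether for a class of agents that includes the example in \cite{ljc}. This result concerns long-run average power. It assumes Gaussian noise that enters the measurements, and a disturbance that is independent of the noise and has bounded fourth moments.

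Thirdly, Theorem~\ref{th3} shows that $\kappa_*$ is the smallest factor valid for all agent models, even for centralized nonlinear control laws. LTI laws admit no such factor.

Several ingredients are borrowed. The reduction of a problem for identical agents to one agent is familiar from \cite{madj14}, and the separation of a local loop from the network loop from \cite{barkai}. We use a dynamic consensus filter \cite{kia19}, switching among Youla parameters \cite{hm02}, and Blackwell's approachability method \cite{black56} in its online optimization form \cite{abh11}. A price for adapting to an unknown perturbation size also appears in statistics \cite{aks}. The new steps are the inequality in Lemma~\ref{lemH}, the measurable performance bounds built from it in Lemma~\ref{lemB}, and the matching lower bound.

Section~\ref{s2} collects the preliminaries, and Section~\ref{s3} states the problems. Section~\ref{s4} contains the design and the proofs of the three theorems. Section~\ref{s5} treats the example of \cite{ljc}, and Section~\ref{s6} concludes.

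\section{Mathematical Preliminaries}\label{s2}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $^*$ for the conjugate transpose, $^\dagger$ for the pseudoinverse, and $\E$ for expectation. The stable real rational matrices that are proper form $RH_\infty$, and the strictly proper ones form $RH_2$. An inequality between transfer matrices holds at every $s=\jmath\omega$. For $P\in RH_\infty$, $Pw$ is the response to $w$ from zero initial state. A \emph{transient} is a deterministic, exponentially decaying signal, and $\doteq$ means equality up to a transient.

A signal without an agent index is the stack of the $N$ local signals. On such a stack, a single-agent matrix $A$ acts as $I\otimes A$, and an $N\times N$ matrix $\cL$ acts as $\cL\otimes I$. These two kinds of matrices commute.

\subsection{Graph Theory}
Throughout, the graph is undirected and connected, with $N\ge2$ nodes, adjacency matrix $[a_{ij}]$ and Laplacian $\cL$. The eigenvalues of $\cL$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $U_1=\mathbf1/\sqrt N,U_2,\dots,U_N$. Let $\cM=I-\frac1N\mathbf1\mathbf1^T$. The $j$-th mode of a stacked signal $x$ is $x^{(j)}=(U_j^T\otimes I)x$.

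\subsection{Results on Convexity and Quadratic Performance}

\begin{lemma}[\cite{bks}]\label{lemK}
Consider a family of continuous convex functions on a compact convex set in a finite-dimensional space. If each finite nonnegative combination of them is nonpositive at some point, then all of them are nonpositive at a common point.
\end{lemma}

\begin{lemma}[\cite{zink}]\label{lemZ}
Let $\mathrm{Proj}$ be the Euclidean projection onto the probability simplex in $\mathbf R^K$. Let $\mu^1$ lie in this simplex, let $\Phi^m\in\mathbf R^K$ be arbitrary, and put $\mu^{m+1}=\mathrm{Proj}(\mu^m+m^{-3/2}\Phi^m)$. Then, for all $k$ and $\bar m$,
\[
\sum_{m=1}^{\bar m}\big(\Phi^m_k-\langle\mu^m,\Phi^m\rangle\big)\le\bar m^{3/2}+\frac12\sum_{m=1}^{\bar m}m^{-3/2}|\Phi^m|^2 .
\]
\end{lemma}

This is the bound in the proof of \cite[Theorem 1]{zink}, with step sizes $m^{-3/2}$ and squared diameter at most $2$. The next lemma transfers frequency-domain bounds to a long time interval.

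\begin{lemma}\label{lemA}
Let $w_0$ be standard Gaussian white noise and $\varpi$ an independent measurable process with bounded second moments. Let $\zeta\doteq\sigma P_0w_0+P_1\varpi$, where $P_0\in RH_2$ and $P_1\in RH_\infty$. Let $\cI=[t_0,t_0+\tau)$ with $\tau\ge1$. Let $\Sigma$ be a random symmetric matrix in a fixed bounded set, such that $(\Sigma,\varpi)$ is independent of the noise after $t_0$. If, almost surely,
\[
\frac1{2\pi}\int_{-\infty}^{\infty}\tr(P_0^*\Sigma P_0)\,d\omega\le a,\qquad P_1^*\Sigma P_1\le bI,
\]
then, uniformly in $t_0$ and $\Sigma$,
\[
\E\int_{\cI}\zeta^T\Sigma\zeta\,dt\le a\sigma^2\tau+b\,\E\int_{\cI}|\varpi|^2dt+O(\sqrt\tau).
\]
\end{lemma}

\begin{proof}
On $\cI$, write $\zeta=\zeta_0+\zeta_1+\zeta_2$, where $\zeta_0$ and $\zeta_1$ are the responses to the noise and to $\varpi$ from zero state at $t_0$. Their expected energies are $O(\tau)$. The states of stable realizations have bounded second moments, so the free response $\zeta_2$ has expected energy $O(1)$. Terms containing $\zeta_2$ therefore contribute $O(\sqrt\tau)$.

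The process $\zeta_0$ has zero mean and is independent of $(\Sigma,\zeta_1)$, so its cross term with $\zeta_1$ has zero mean. Its covariance converges exponentially to $\frac{\sigma^2}{2\pi}\int P_0P_0^*d\omega$, so its own term is at most $a\sigma^2\tau+O(1)$. Finally, continue $\zeta_1$ beyond $\cI$ with zero input. Parseval's identity gives $\int_{t_0}^\infty\zeta_1^T\Sigma\zeta_1\le b\int_{\cI}|\varpi|^2$ on each sample path, and the added tail has expected energy $O(1)$.
\end{proof}

We now introduce the constant that governs the paper. Put
\[
\beta_*=\frac1{2\cos(\pi/7)},\qquad\kappa_*=\frac{(1-\beta_*)^2}{\beta_*^3}=1.1588\ldots,
\]
and, for $\kappa>1$ and $0<\beta<1$,
\[
\vartheta(\kappa,\beta)=\sqrt{\frac{(\kappa-1)(1-\beta)}{\beta}}+\sqrt{\frac{\kappa(\kappa-1)}{1-\beta}} .
\]

\begin{lemma}\label{lemC}
$\min_{0<\beta<1}\vartheta(\kappa_*,\beta)=\vartheta(\kappa_*,\beta_*)=1$.
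\end{lemma}

\begin{proof}
The derivative $\partial\vartheta/\partial\beta$ has the sign of the increasing function $\kappa\beta^3-(1-\beta)^2$. For $\kappa=\kappa_*$, the minimum is therefore at $\beta=\beta_*$. There,
\[
\vartheta^2=\frac{(\kappa_*-1)(1-\beta)(1+\beta)^2}{\beta^3}=1+\frac{1-\beta-2\beta^2+\beta^3}{\beta^6}.
\]
The last numerator vanishes because $2\cos(\pi/7)$ is a root of $x^3-x^2-2x+1$.
\end{proof}

\begin{lemma}\label{lemH}
Let $\bB\ge0$ be a self-adjoint operator on a real Hilbert space, with $\|\bB\|<1$. Consider finitely many vectors $p_k$ and numbers $t_k\in[0,1]$, $\mu_k\ge0$. Suppose that $\kappa=\kappa_*$, or that $\kappa\ge1+\|\bB\|$. Then some $p$ in the convex hull of the $p_k$ satisfies
\[
\sum_k\mu_k\langle p,(\kappa I-t_k\bB)^{-1}p\rangle\le\sum_k\mu_k\langle p_k,(I-t_k\bB)^{-1}p_k\rangle .
\]
\end{lemma}

\begin{proof}
We may assume $\sum\mu_k=1$. If $\kappa\ge1+\|\bB\|$, then $(\kappa I-t_k\bB)^{-1}\le I\le(I-t_k\bB)^{-1}$, and $p=\sum\mu_kp_k$ works.

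Let $\kappa=\kappa_*$ and $\Lambda=\sum\mu_k(\kappa I-t_k\bB)^{-1}$. Let $p$ minimize $\langle p,\Lambda p\rangle$ over the hull. The case $p=0$ is trivial. Otherwise put $y=\Lambda p/\|\Lambda p\|$, and scale all the $p_k$ by a common positive factor so that $\langle y,p\rangle=1$. Optimality gives $\langle y,p_k\rangle\ge1$. With $\beta=\langle y,\bB y\rangle$, the Cauchy--Schwarz inequality yields
\[
\langle p_k,(I-t_k\bB)^{-1}p_k\rangle\ge(1-t_k\beta)^{-1}.
\]
Also, $p$ minimizes $\langle\cdot,\Lambda\,\cdot\rangle$ over the whole hyperplane $\langle y,\cdot\rangle=1$. It thus suffices to find $p'$ in that hyperplane with
\begin{equation}\label{eH}
\langle p',(\kappa I-t\bB)^{-1}p'\rangle\le(1-t\beta)^{-1},\quad0\le t\le1 .
\end{equation}
This is equivalent to $(1-t\beta)\langle p',x\rangle^2\le\langle x,(\kappa I-t\bB)x\rangle$ for all $x$, which is affine in $t$. Only $t=0$ and $t=1$ need checking.

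If $\beta=0$, then $\bB y=0$ and $p'=y$ works. Otherwise, Lemma~\ref{lemC} provides $\theta\in[0,1]$ with
\[
\beta(1-\theta)^2\le(\kappa-1)(1-\beta),\qquad(1-\beta)\theta^2\le\kappa(\kappa-1).
\]
Let $\varphi$ be the affine function with $\varphi(\beta)=1$ and $\varphi(1)=\theta$, and put $p'=\varphi(\bB)y$. Then $\langle y,p'\rangle=1$, $\varphi(0)=(1-\beta\theta)/(1-\beta)$, and
\[
J:=(1-\beta)\varphi(0)^2+\beta\theta^2=1+\frac{\beta(1-\theta)^2}{1-\beta}\le\kappa .
\]
A continuous convex function $g$ on $[0,1]$ lies below its chord, so $\langle y,g(\bB)y\rangle\le(1-\beta)g(0)+\beta g(1)$. Taking $g=\varphi^2$ gives $\|p'\|^2\le J\le\kappa$, which is \eqref{eH} at $t=0$. The function $g(x)=\varphi(x)^2/(\kappa-x)$ is convex as well, and gives
\[
\langle p',(\kappa I-\bB)^{-1}p'\rangle\le\frac J\kappa+\frac{\beta\theta^2}{\kappa(\kappa-1)}\le1+\frac\beta{1-\beta}.
\]
This is \eqref{eH} at $t=1$.
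\end{proof}

\section{Formulation of the $H_2$ and $H_\infty$ Consensus Problems}\label{s3}

The agents and the performance output are
\begin{equation}\label{agent}
\begin{aligned}
\dot x_i&=Ax_i+\sigma B_0w_{0i}+B_1w_i+B_2u_i,\\
y_i&=C_2x_i+\sigma D_0w_{0i}+D_1w_i,\quad i=1,\dots,N,\\
z&=(\cM\otimes C_1)x,
\end{aligned}
\end{equation}
with $(A,B_2)$ stabilizable and $(C_2,A)$ detectable. The $w_{0i}$ are independent standard Gaussian white noises, and \eqref{agent} is read in the It\^o sense. The constant $\sigma\ge0$ is unknown to the agents. The model in \cite{ljc} has $\sigma=1$.

A control law \emph{achieves consensus} if $\cM x\to0$ for all initial states of the agents and the controller when $\sigma=0$ and $w=0$. For an LTI law, $T_{w_0z}$ and $T_{wz}$ are the closed-loop transfer matrices with $\sigma=1$. The problem posed in \cite{ljc} is the following.

\smallskip\noindent\textbf{Problem 1:} Given $\gamma_2,\gamma_\infty>0$, achieve consensus with $\|T_{w_0z}\|_2<\gamma_2$ and $\|T_{wz}\|_\infty<\gamma_\infty$.\smallskip

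We call $(\gamma_2,\gamma_\infty)$ \emph{solvable} if some proper finite-dimensional LTI law solves Problem 1. This law may be centralized and may use all absolute outputs. Let $\gamma_{2*}$ and $\gamma_{\infty*}$ be the separate infima of $\gamma_2$ and $\gamma_\infty$ over the solvable pairs.

To include nonlinear laws, we express both norms through signal power, in the spirit of \cite{zhou94}. A disturbance $w$ is \emph{admissible} if it is a measurable process, independent of $w_0$, with $\sup_t\E|w(t)|^4<\infty$. Every bounded deterministic signal is admissible, and no stationarity is required. A law \emph{guarantees} $(a,b)$ if it achieves consensus and
\begin{equation}\label{guar}
\limsup_{t_f\to\infty}\frac1{t_f}\E\int_0^{t_f}\big(|z|^2-b|w|^2\big)dt\le a\sigma^2
\end{equation}
for all $\sigma\ge0$, all admissible $w$ and all deterministic initial states.

An LTI law that achieves consensus guarantees $(a,b)$ if and only if $\|T_{w_0z}\|_2^2\le a$ and $\|T_{wz}\|_\infty^2\le b$. Necessity follows by taking $w=0$, and then $\sigma=0$ with sinusoidal $w$. Sufficiency holds because the responses to $w_0$ and $w$ are uncorrelated. Thus \eqref{guar} extends the requirement of Problem 1.

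\smallskip\noindent\textbf{Problem 2:} Given $\kappa\ge1$ and $\eps>0$, find one law that guarantees $(\kappa\gamma_2^2+\eps,\kappa\gamma_\infty^2+\eps)$ for every solvable pair $(\gamma_2,\gamma_\infty)$.\smallskip

\begin{remark}
A designer who knew $\sigma$ and the power $p$ of $w$ would choose a solvable pair that makes $\gamma_2^2\sigma^2+\gamma_\infty^2p$ as small as possible. A solution of Problem 2 matches this bound, up to the factor $\kappa$ and the term $\eps(\sigma^2+p)$, without knowing $\sigma$ or $p$.
\end{remark}

\section{A Two-step Complementary Approach to the Whole $H_2$ and $H_\infty$ Trade-off}\label{s4}

\subsection{Relative Output Feedback Case}

\subsubsection{Step One}
Choose any $F$ and $G$ such that $A-GC_2$ and $A+\lambda_jB_2F$, $j=2,\dots,N$, are Hurwitz. Such gains exist; for instance, take $F=-B_2^TP/\lambda_2$, where $P>0$ solves $A^TP+PA-PB_2B_2^TP+I=0$. The gains of \cite[Theorem 2]{ljc} also qualify. The outer loop and the residual are
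\begin{equation}\label{outer}
\begin{aligned}
\dot v_i&=Av_i+B_2\textstyle\sum_ja_{ij}(u_i-u_j)+Gf_i,\\
f_i&=\textstyle\sum_ja_{ij}(y_i-y_j)-C_2v_i,\\
u_i&=Fv_i+u_{\infty i}.
\end{aligned}
\end{equation}
For $u_{\infty i}=0$ this is the first-step protocol of \cite{ljc}. We supply the total input to the observer, so that the residual does not depend on the control. The error equation \cite[(22)]{ljc} also requires this.

\subsubsection{Step Two}
Choose $F_0$ such that $A_0=A+B_2F_0$ is Hurwitz. The inner loop is
\begin{equation}\label{inner}
\begin{aligned}
\dot\eta_i&=-\eta_i-c\textstyle\sum_ja_{ij}(\eta_i-\eta_j)+cf_i,\\
\dot\xi_i&=A_0\xi_i+B_2q_i+G\eta_i,\\
u_{\infty i}&=F_0\xi_i+q_i-F\textstyle\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}
\end{equation}
Here $c>0$ is a constant gain, and $q_i$ will be computed from $\eta_i$ alone. Neighbors exchange $u_i$, $\eta_i$ and $F\xi_i$.

For $r=0,1$ and $Q\in RH_\infty$, define
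\begin{align*}
X_r&=(sI-A+GC_2)^{-1}(B_r-GD_r),\\
Y_r&=C_2X_r+D_r,\qquad R_r=Y_r/(s+1),\\
Z(Q)&=(s+1)C_1(sI-A_0)^{-1}(G+B_2Q)\in RH_\infty,\\
T_r(Q)&=C_1X_r+Z(Q)R_r\in RH_2 .
\end{align*}
The affine maps $T_0(Q)$ and $T_1(Q)$ are the Youla parametrization of the closed loops of one isolated agent. Put $X=[X_0\ X_1]$, $Y=[Y_0\ Y_1]$, $T(Q)=[T_0(Q)\ T_1(Q)]$ and $d_i=[\sigma w_{0i}^T\ w_i^T]^T$. The $N\times N$ transfer matrix $H=c\cL((s+1)I+c\cL)^{-1}$ has the eigenvalues
\[
H_j=\frac{c\lambda_j}{s+1+c\lambda_j},\qquad H_1=0,\quad\|H_j\|_\infty\le1 .
\]

\begin{lemma}\label{lemR}
Under \eqref{outer} and \eqref{inner}, for any inputs $q_i$,
\begin{equation}\label{red}
\eta\doteq YHd,\qquad z\doteq\cM\tilde z+\Delta d,\qquad\tilde z:=C_1\xi+C_1XHd .
\end{equation}
The transients and $\Delta\in RH_2$ do not depend on $q$. As $c\to\infty$, $\|\Delta\|_\infty=O(c^{-1})$ and $\|\Delta\|_2=O(c^{-1/2})$. If $d=0$ and $q\to0$, then $\cM x\to0$.
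\end{lemma}

\begin{proof}
Let $e=\cL x-v$ and $\chi=v-\cL\xi$. Then $u=F\chi+F_0\xi+q$, and
\begin{align*}
\dot e&=(A-GC_2)e+\cL[B_0-GD_0\ \ B_1-GD_1]d,\\
\dot\chi&=(A+\cL B_2F)\chi+G(f-\cL\eta).
\end{align*}
Hence $e\doteq\cL Xd$, $f\doteq\cL Yd$ and $\eta\doteq YHd$. For $j\ge2$,
\[
\chi^{(j)}\doteq\lambda_j(1-H_j)(sI-A-\lambda_jB_2F)^{-1}GYd^{(j)} .
\]
Since $\cL x=e+\chi+\cL\xi$, it follows that
\[
x^{(j)}\doteq\xi^{(j)}+H_jXd^{(j)}+(1-H_j)O_jd^{(j)},
\]
where $O_j=X+(sI-A-\lambda_jB_2F)^{-1}GY\in RH_2$. This gives the consensus claim. It also gives \eqref{red}, where $\Delta$ is block diagonal in the modes, with first block zero and remaining blocks $(s+1)C_1O_j/(s+1+c\lambda_j)$. The numerators belong to $RH_\infty$ and do not depend on $c$, which proves the norm bounds.
\end{proof}

We first solve Problem 1 with a linear inner loop.

\begin{theorem}\label{th1}
Let $\gamma_2,\gamma_\infty>0$. The following statements are equivalent.
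\begin{itemize}
\item[i)] The pair $(\gamma_2,\gamma_\infty)$ is solvable.
\item[ii)] Some $Q\in RH_\infty$ satisfies
\[
(N-1)\|T_0(Q)\|_2^2<\gamma_2^2,\qquad\|T_1(Q)\|_\infty<\gamma_\infty .
\]
\item[iii)] For some $Q\in RH_\infty$ and all sufficiently large $c$, the protocol \eqref{outer}, \eqref{inner} with $q_i=Q\eta_i$ solves Problem 1.
\end{itemize}
\end{theorem}

\begin{proof}
With $q_i=Q\eta_i$, Lemma~\ref{lemR} gives consensus and the closed loop $H\otimes T(Q)+\Delta$. Thus ii) implies iii), and iii) clearly implies i).

Assume i), and fix a centralized solution. For the analysis, introduce $\dot{\hat x}=A\hat x+B_2u+G\hat f$ with $\hat f=y-C_2\hat x$. From zero initial states, $x=\hat x+Xd$ and $\hat f=Yd$. Since $y=C_2\hat x+\hat f$, the state $\hat x$ and the controller state together obey the original closed-loop equations, now driven by $\hat f$. By consensus, the transfer matrix from $\hat f$ to $\cM\hat x$ lies in $RH_2$. For $j\ge2$, let $\Xi_j$ be its block from $\hat f^{(j)}$ to $\hat x^{(j)}$.

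The matrix $(sI-A_0)\Xi_j-G$ lies in $RH_\infty$, and its columns take values in the range of $B_2$. Hence $Q_j=B_2^\dagger[(sI-A_0)\Xi_j-G]\in RH_\infty$ satisfies $\Xi_j=(sI-A_0)^{-1}(G+B_2Q_j)$. The closed-loop block from $d^{(j)}$ to $z^{(j)}$ is therefore $T(Q_j)$. Consequently, $\sum_{j\ge2}\|T_0(Q_j)\|_2^2<\gamma_2^2$ and $\|T_1(Q_j)\|_\infty<\gamma_\infty$. By convexity, the average of $Q_2,\dots,Q_N$ satisfies ii).
\end{proof}

\begin{remark}
Unlike \cite[Theorems 2 and 4]{ljc}, Theorem~\ref{th1} is exact and bounds both norms of the same closed loop. It needs neither a normalization of $B_0,D_0$ nor a rank condition on $B_2$. Condition ii) is convex, although infinite-dimensional. Its $H_\infty$ part alone, which is the subject of \cite[Theorem 4]{ljc}, is decided by the single-agent LMIs of \cite{ga94}.
\end{remark}

We turn to Problem 2, for which we need one assumption. It is weaker than \cite[Assumption 1]{ljc}.

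\begin{assumption}\label{as1}
$D_0\ne0$.
\end{assumption}

A stronger conclusion will hold if, for all real $\omega$ and all complex vectors $x,w$,
\begin{equation}\label{vis}
\jmath\omega x=Ax+B_1w,\ \ C_2x+D_1w=0\ \Longrightarrow\ C_1x=0 .
\end{equation}
The two equations on the left say that $x=X_1(\jmath\omega)w$ and $Y_1(\jmath\omega)w=0$. Hence \eqref{vis} means $\ker R_1(\jmath\omega)\subseteq\ker C_1X_1(\jmath\omega)$. Put $\bar\kappa=1$ if \eqref{vis} holds, and $\bar\kappa=\kappa_*$ otherwise.

Each agent will switch among finitely many Youla parameters. The next lemma supplies them. Part a) replaces the trade-off curve by finitely many targets. Part b) bounds the effect of the disturbance on the unmeasured output by a quadratic form in the residual. Part c) shows that any weighted average of the targets can be met by one parameter.

\begin{lemma}\label{lemB}
Let $0<\eps_1\le1$. There exist nonnegative pairs $(a_k,b_k)$, $k=1,\dots,K$, finitely many $Q^l\in RH_\infty$, real rational matrices $M_{lk}$ that are Hermitian and bounded on the imaginary axis, and a Borel map $\ell$ from the probability simplex in $\mathbf R^K$ to the indices $l$, with the following properties.
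\begin{itemize}
\item[a)] For every $Q\in RH_\infty$, some $k$ satisfies
\[
a_k\le\bar\kappa\|T_0(Q)\|_2^2+3\eps_1,\quad b_k\le\bar\kappa\|T_1(Q)\|_\infty^2+3\eps_1 .
\]
Moreover, $\min_ka_k\le\inf_Q\|T_0(Q)\|_2^2+3\eps_1$ and $\min_kb_k\le\inf_Q\|T_1(Q)\|_\infty^2+3\eps_1$.
\item[b)] $T_1(Q^l)^*T_1(Q^l)-b_kI\le R_1^*M_{lk}R_1$ for all $l,k$.
\item[c)] For every $\mu$ in the simplex and $l=\ell(\mu)$,
\begin{align*}
\|T_0(Q^l)\|_2^2-\textstyle\sum_k\mu_ka_k&\le2\eps_1,\\
\textstyle\sum_k\mu_kR_1^*M_{lk}R_1&\le2\eps_1I .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A finite family.} Assign to each $Q$ the integer parts of $\|T_0(Q)\|_2^2/\eps_1$ and $\|T_1(Q)\|_\infty^2/\eps_1$. A set of pairs of nonnegative integers has finitely many componentwise minimal elements, and every pair in it lies above one of them. Let $Q_1,\dots,Q_{K_0}$ realize the minimal pairs, and let $\mathcal Q$ be their convex hull. Put
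\[
h_k=\|T_0(Q_k)\|_2^2,\qquad g_k=\|T_1(Q_k)\|_\infty^2+\eps_1,
\]
and denote their minima by $h_-$ and $g_-$. For each $Q$, some $k$ has $h_k\le\|T_0(Q)\|_2^2+\eps_1$ and $g_k\le\|T_1(Q)\|_\infty^2+2\eps_1$.

If \eqref{vis} fails, let $\kappa=\kappa_*$. If it holds, take $\kappa>1$ with $(\kappa-1)\max_k\{h_k,g_k\}\le\eps_1$. Let $K=K_0+2$ and
\begin{gather*}
(a_k,b_k)=(\kappa h_k,\kappa g_k),\quad k\le K_0,\\
(a_{K-1},b_{K-1})=(h_-,\Gamma_0),\qquad(a_K,b_K)=(\Gamma_0,g_-),
\end{gather*}
where $\Gamma_0\ge\max\{h_-,g_-\}$ will be fixed below. Then a) holds.

\emph{The quadratic forms.} Take $\delta>0$ with $\delta^2\|Z(Q_k)\|_\infty^2<\eps_1$ for all $k\le K_0$. On the imaginary axis, define
\begin{gather*}
R=[R_1\ \ \delta I],\quad S=(RR^*)^{-1},\quad\Pi=I-R^*SR,\\
\hat E=[C_1X_1\ \ 0],\quad\hat T(Q)=\hat E+Z(Q)R,\\
W(Q)=\hat T(Q)R^*S,\quad\Omega=\hat E\Pi\hat E^* .
\end{gather*}
All of these are bounded and real rational. The matrix $\Pi$ is the orthogonal projector onto $\ker R$, so $\hat T(Q)\Pi=\hat E\Pi$ and
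\[
\hat T(Q)\hat T(Q)^*=W(Q)S^{-1}W(Q)^*+\Omega .
\]
Since $\hat T(Q_k)=[T_1(Q_k)\ \ \delta Z(Q_k)]$ has squared $H_\infty$ norm below $g_k$, we obtain $\|\Omega\|_\infty<g_-$ and, by a Schur complement,
\begin{equation}\label{schur}
W(Q_k)^*(I-\Omega/g_k)^{-1}W(Q_k)\le g_kS .
\end{equation}
Explicitly, $\Omega=\delta^2C_1X_1(\delta^2I+R_1^*R_1)^{-1}X_1^*C_1^T$. Under \eqref{vis}, this decreases to zero at each frequency as $\delta\downarrow0$. It is continuous in $\omega$ and vanishes at infinity, so the convergence is uniform by Dini's theorem. In that case we also require $\|\Omega\|_\infty\le(\kappa-1)g_-$ when choosing $\delta$.

For $b\ge g_-$, put
\[
M(Q,b)=W(Q)^*(I-\Omega/b)^{-1}W(Q)-bS .
\]
For any vector $x$ and $r=Rx$, we have $\hat T(Q)x=W(Q)r+\hat E\Pi x$ and $|x|^2=r^*Sr+|\Pi x|^2$. Maximizing over $\Pi x$ gives $|\hat T(Q)x|^2-b|x|^2\le r^*M(Q,b)r$. Taking the second block of $x$ to be zero yields
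\begin{equation}\label{cert}
T_1(Q)^*T_1(Q)-bI\le R_1^*M(Q,b)R_1 .
\end{equation}

\emph{Averages of the first $K_0$ targets.} We claim that, for any $\mu_k\ge0$, some $Q\in\mathcal Q$ satisfies
\begin{equation}\label{claim}
\begin{aligned}
\textstyle\sum_{k\le K_0}\mu_k\big(\|T_0(Q)\|_2^2-a_k\big)&\le0,\\
\textstyle\sum_{k\le K_0}\mu_kM(Q,b_k)&\le0 .
\end{aligned}
\end{equation}
Testing the second line at every frequency and on every vector, we obtain a family of convex scalar inequalities in $Q$. Consider a finite nonnegative combination, with weight $\alpha^2$ on the first line and test pairs $(\omega_n,r_n)$, whose weights are absorbed in the $r_n$. On the direct sum of $H_2$ and finitely many Euclidean spaces, regarded as a real Hilbert space, define
\begin{align*}
p(Q)&=\big(\alpha T_0(Q),\,(W(Q)(\jmath\omega_n)r_n)_n\big),\\
\bB&=\mathrm{diag}\big(0,\,(\Omega(\jmath\omega_n)/g_-)_n\big).
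\end{align*}
Let $t_k=g_-/g_k$ and $e_k=\alpha^2h_k+g_k\sum_nr_n^*S(\jmath\omega_n)r_n$. The combination equals
\[
\kappa\sum_{k\le K_0}\mu_k\big[\langle p(Q),(\kappa I-t_k\bB)^{-1}p(Q)\rangle-e_k\big].
\]
By \eqref{schur}, $\langle p(Q_k),(I-t_k\bB)^{-1}p(Q_k)\rangle\le e_k$. Since $p(Q)$ is affine, Lemma~\ref{lemH} shows that the combination is nonpositive at some $Q\in\mathcal Q$. Lemma~\ref{lemK} now proves \eqref{claim}.

\emph{Averages of all targets.} Let $\bar C\ge1$ bound $\|R\|_\infty^2$, $\|T_0(Q)\|_2^2$ and $\|W(Q)^*(I-\Omega/g_-)^{-1}W(Q)\|_\infty$ on $\mathcal Q$. Then
\[
M(Q,b)\le(\bar C-b/\bar C)I,\qquad R_1^*M(Q,b)R_1\le\bar C^2I .
\]
Put $\varrho=\eps_1/(2\bar C^2)$ and $\Gamma_0=\max\{\bar C^2/\varrho,h_-,g_-\}$. For each $\mu$ in the simplex, some $Q\in\mathcal Q$ satisfies
\begin{equation}\label{all}
\begin{aligned}
\|T_0(Q)\|_2^2-\textstyle\sum_k\mu_ka_k&\le\eps_1,\\
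\textstyle\sum_k\mu_kR_1^*M(Q,b_k)R_1&\le\eps_1I .
\end{aligned}
\end{equation}
There are three cases.
\begin{itemize}
\item If $\mu_{K-1}\ge\varrho$, take the member of the family that attains $h_-$. Every $a_k$ is at least $h_-$, and $\sum_k\mu_kM(Q,b_k)\le(\bar C-\varrho\Gamma_0/\bar C)I\le0$.
\item If $\mu_K\ge\varrho$, take the member that attains $g_-$. Then $M(Q,b_k)\le M(Q,g_-)\le0$ by \eqref{schur}, and $\sum_k\mu_ka_k\ge\varrho\Gamma_0\ge\bar C$.
\item Otherwise use \eqref{claim}. The last two targets add at most $2\varrho\bar C^2=\eps_1$ to each line of \eqref{all}.
\end{itemize}

The left sides of \eqref{all} are Lipschitz in $\mu$, uniformly in $Q\in\mathcal Q$ and $\omega$. Choose a sufficiently fine finite net in the simplex, and let $Q^l$ solve \eqref{all} at its $l$-th point. Let $\ell(\mu)$ be the smallest index of a nearest net point, and put $M_{lk}=M(Q^l,b_k)$. Then c) holds, and b) follows from \eqref{cert}.
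\end{proof}

We can now describe the adaptive inner loop. A partial fraction expansion gives $\Psi_{lk}\in RH_\infty$ with $M_{lk}=\frac12(\Psi_{lk}+\Psi_{lk}^*)$. Put
\[
\upsilon_{lk}=\|T_0(Q^l)\|_2^2-a_k-\frac1{2\pi}\int_{-\infty}^\infty\tr(R_0^*M_{lk}R_0)\,d\omega .
\]
Choose a scalar filter $V\in RH_2$ such that
\begin{equation}\label{probe}
\|VY_0\|_2=1,\qquad\max_{l,k}|\upsilon_{lk}|\,\|VY_1\|_\infty^2\le\eps_1 .
\end{equation}
A multiple of $\alpha/(s+\alpha)$ with large $\alpha$ works. Indeed, $Y_0(\infty)=D_0\ne0$ implies $\|\alpha Y_0/(s+\alpha)\|_2\to\infty$, while $\|\alpha Y_1/(s+\alpha)\|_\infty\le\|Y_1\|_\infty$. This filter senses the unknown noise intensity.

Agent $i$ runs all of the following filters at all times:
\begin{gather*}
q_i^l=Q^l\eta_i,\qquad\rho_i=\tfrac1{s+1}\eta_i,\qquad\nu_i=V\eta_i,\\
\pi_{ilk}=\rho_i^T(\Psi_{lk}\rho_i)+\upsilon_{lk}|\nu_i|^2 .
\end{gather*}
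It starts from any $\mu_i^1$ in the simplex. On $\cI_m=[(m-1)^2,m^2)$, $m=1,2,\dots$, it uses
\begin{equation}\label{sup}
\begin{gathered}
l=\ell(\mu_i^m),\qquad q_i=q_i^l,\qquad\Phi_{ik}^m=\int_{\cI_m}\pi_{ilk}\,dt,\\
\mu_i^{m+1}=\mathrm{Proj}\big(\mu_i^m+m^{-3/2}\Phi_i^m\big).
\end{gathered}
\end{equation}
Thus each agent moves weight toward the targets that it risks missing. The agents need not agree on $l$.

\begin{theorem}\label{th2}
Suppose that Assumption~\ref{as1} holds. Let $F,G$ be any gains from Step One, let $\eps>0$, and take $\eps_1=\min\{1,\eps/(9N)\}$. There is $\Gamma<\infty$ such that, for all sufficiently large $c$, the distributed protocol \eqref{outer}, \eqref{inner}, \eqref{sup} guarantees all of the following pairs in the sense of \eqref{guar}:
\begin{itemize}
\item[i)] $(\kappa_*\gamma_2^2+\eps,\ \kappa_*\gamma_\infty^2+\eps)$ for every solvable pair $(\gamma_2,\gamma_\infty)$;
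\item[ii)] $(\gamma_{2*}^2+\eps,\ \Gamma)$ and $(\Gamma,\ \gamma_{\infty*}^2+\eps)$.
\end{itemize}
If \eqref{vis} holds, then $\kappa_*$ can be replaced by $1$ in i).
\end{theorem}

\begin{proof}
The closed loop is linear between the deterministic switching times and has no algebraic loop, so it is well posed. If $d=0$, then $\eta$ and all $q_i^l$ are transients, and Lemma~\ref{lemR} gives consensus.

Fix $\sigma$, an admissible $w$ and the initial state. The constants in $O(\cdot)$ below may depend on these and on the design, but not on time. Put $\tilde w=Hw$ and
\[
\xi_i^l=(sI-A_0)^{-1}(G\eta_i+B_2q_i^l),\quad\tilde z_i^l=C_1\xi_i^l+C_1X(Hd)_i .
\]
By \eqref{red}, $\tilde z_i^l\doteq T(Q^l)(Hd)_i$. Let $\zeta_i$ stack $\tilde w_i$, $\rho_i$, $\nu_i$ and all the signals $\tilde z_i^l$ and $\Psi_{lk}\rho_i$. Then
\[
\zeta_i\doteq\sigma\bar P_0(Hw_0)_i+\bar P_1\tilde w_i,
\]
where $\bar P_0\in RH_2$ and $\bar P_1\in RH_\infty$ do not depend on $c$. The signals $\zeta_i$, $\eta_i$ and $q_i^l$ have bounded fourth moments. This follows from Minkowski's inequality for the disturbance part and from Gaussianity for the noise part.

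\emph{One interval.} Fix $i$, $k$ and $m$, and write $\mu=\mu_i^m$ and $l=\ell(\mu)$. Consider the two quadratic forms
\begin{align*}
\zeta_i^T\Sigma'\zeta_i&=|\tilde z_i^l|^2-b_k|\tilde w_i|^2-\pi_{ilk},\\
\zeta_i^T\Sigma''\zeta_i&=\textstyle\sum_{k'}\mu_{k'}\pi_{ilk'} .
\end{align*}
The matrices $\Sigma'$ and $\Sigma''$ lie in a bounded set that does not depend on $c$. They are determined by $w$ and the noise before $\cI_m$. By the definition of $\upsilon_{lk}$, \eqref{probe}, and parts b) and c) of Lemma~\ref{lemB},
\begin{align*}
\tfrac1{2\pi}\textstyle\int\tr(\bar P_0^*\Sigma'\bar P_0)\,d\omega&=a_k,&\bar P_1^*\Sigma'\bar P_1&\le\eps_1I,\\
\tfrac1{2\pi}\textstyle\int\tr(\bar P_0^*\Sigma''\bar P_0)\,d\omega&\le2\eps_1,&\bar P_1^*\Sigma''\bar P_1&\le3\eps_1I .
\end{align*}
The presence of $H$ in the noise path multiplies these integrands by $\psi_i=(HH^*)_{ii}$. We have $0\le\psi_i\le\bar\psi:=(N-1)/N$, and $\psi_i\to\bar\psi$ pointwise as $c\to\infty$. By dominated convergence, for large $c$ the weighted integrals are at most $\bar\psi(a_k+\eps_1)$ and $3\bar\psi\eps_1$. The threshold on $c$ depends only on the design and the graph.

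Apply Lemma~\ref{lemA} to both forms and add the results:
\begin{equation}\label{block}
\begin{aligned}
\E\int_{\cI_m}|\tilde z_i^l|^2\le{}&\bar\psi(a_k+4\eps_1)\sigma^2(2m-1)\\
&+(b_k+4\eps_1)\,\E\int_{\cI_m}|\tilde w_i|^2\\
&+\E\big(\Phi_{ik}^m-\langle\mu_i^m,\Phi_i^m\rangle\big)+O(\sqrt m).
\end{aligned}
\end{equation}
On $\cI_m$, the difference $\xi_i-\xi_i^l$ is a free response of $A_0$. Its initial second moment is bounded uniformly in $m$, because $|q_i|\le\sum_{l'}|q_i^{l'}|$. Hence \eqref{block} also holds with $\tilde z_i$ in place of $\tilde z_i^l$.

\emph{Summation.} The fourth moment bounds give $\E|\Phi_i^m|^2=O(m^2)$. By Lemma~\ref{lemZ}, the last line of \eqref{block}, summed over $m\le\bar m$, is at most $O(\bar m^{3/2})$. Take $\bar m=\lceil\sqrt{t_f}\rceil$ and sum over $i$. Since $H$ is causal and $\|H\|_\infty\le1$, we obtain
\begin{align*}
\E\int_0^{t_f}|\tilde z|^2\le{}&(N-1)(a_k+4\eps_1)\sigma^2t_f\\
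&+(b_k+4\eps_1)\,\E\int_0^{t_f}|w|^2+O(t_f^{3/4}).
\end{align*}
Choose $\alpha>0$ with $\alpha(\max_k\{a_k,b_k\}+4\eps_1)\le\eps_1$. Then take $c$ so large that $(1+1/\alpha)\max\{\|\Delta\|_2^2,\|\Delta\|_\infty^2\}\le\eps_1$. By \eqref{red} and
\[
|z|^2\le(1+\alpha)|\tilde z|^2+(1+1/\alpha)|z-\cM\tilde z|^2,
\]
the protocol guarantees $\big((N-1)(a_k+6\eps_1),\,b_k+6\eps_1\big)$ for every $k$.

For a solvable pair, take $Q$ from Theorem~\ref{th1} and then $k$ from Lemma~\ref{lemB}\,a). This proves i) with the factor $\bar\kappa$. Theorem~\ref{th1} also gives $\gamma_{2*}^2=(N-1)\inf_Q\|T_0(Q)\|_2^2$ and $\gamma_{\infty*}=\inf_Q\|T_1(Q)\|_\infty$. The second sentence of Lemma~\ref{lemB}\,a) therefore proves ii), with $\Gamma=N(\max_k\{a_k,b_k\}+6\eps_1)$.
\end{proof}

\begin{remark}
Part ii) provides, in the long-run sense, the uncompromised performance sought in \cite{ljc}. When $w=0$, the power of $z$ is at most $(\gamma_{2*}^2+\eps)\sigma^2$, although the noise keeps the residual and the inner loop active. When $\sigma=0$, the squared power gain is at most $\gamma_{\infty*}^2+\eps$.
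\end{remark}

\begin{remark}
Theorem~\ref{th2} does not assert a finite-horizon $L_2$ gain at these levels. Nor does it cover disturbances that depend on the noise, such as those generated by feedback from $z$. For a small-gain argument, the linear protocol of Theorem~\ref{th1} should be used. The threshold on $c$ depends on the graph. The number of filters is finite, but we give no bound on it.
\end{remark}

\subsection{Absolute Output Feedback Case}

Agents that measure absolute outputs can exchange them and run the same protocols. The next theorem shows that the additional information does not improve the factor $\kappa_*$, even when it is processed centrally.

\begin{theorem}\label{th3}
For every $\kappa\in[1,\kappa_*)$, there exist $\eps>0$ and an agent model with $A$ Hurwitz and $D_0=1$ such that, for every $N\ge2$, no causal law based on $y$ solves Problem 2. This includes centralized, nonlinear and time-varying laws. For LTI laws, the same holds for every finite $\kappa\ge1$.
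\end{theorem}

\begin{proof}
Let $\Theta$ be the Butterworth filter of order $n$, so that $|\Theta(\jmath\omega)|^2=1/(1+\omega^{2n})$. Put $b=1/n$ and $\eps=b^3$. With $w_i=(w_i',w_i'')$, take a stable realization of
\[
C_1x_i=\Theta\,(w_i'+bw_i''+u_i),\qquad y_i=w_i'+\sigma w_{0i}.
\]
The law $u_i=-\theta y_i$ achieves consensus, with
\begin{equation}\label{static}
\|T_{w_0z}\|_2^2=(N-1)\theta^2\|\Theta\|_2^2,\quad\|T_{wz}\|_\infty^2=(1-\theta)^2+b^2 .
\end{equation}
Since \eqref{guar} is preserved under limits of $(a,b)$, a solution of Problem 2 guarantees $\kappa$ times these values plus $\eps$, for every $\theta$. As $n\to\infty$, both $\pi\|\Theta\|_2^2$ and $\iota:=\frac12\int_{-1}^1|\Theta|^2d\omega$ tend to $1$.

We may assume $1<\kappa<\kappa_*$. Suppose that, for each $n$, a solution exists for some $N$. Put
\[
\beta=\beta_*,\quad v=1-\beta,\quad\phi=\frac v\beta,\quad r=\sqrt{\frac{\kappa\beta}{(\kappa-1)\phi}},
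\]
so that $\phi/(1+\phi)=v$. We use the seminorm
\[
\|\zeta\|_P^2=\frac\pi{N-1}\limsup_{t_f\to\infty}\frac1{t_f}\E\int_0^{t_f}|\zeta|^2dt .
\]
Let $\sigma=1$. Let $w'$ be a zero-mean stationary Gaussian process, independent of $w_0$, with spectral density $\phi\cM$ for $|\omega|\le1$ and zero elsewhere. Then $\|w'\|_P^2=\phi$. Compare the two admissible disturbances given by $w''=0$ and $w''=(r/b)w'$, and denote the resulting values of $\|z\|_P^2$ by $J_0$ and $J_r$. Applying \eqref{static} with $\theta=v$ and $\theta=1$, respectively, gives
\begin{equation}\label{up}
J_0\le\kappa v+o(1),\qquad J_r\le\kappa(1+r^2\phi)+o(1)
\end{equation}
as $n\to\infty$, uniformly in $N$. Here we used $v^2+\beta^2\phi=v$.

The measurement $y$, and hence the control, is the same in both cases. Let $p$ be the stationary response of $\Theta$ to $w'$. Apart from decaying terms, the two outputs are $p+\zeta$ and $(1+r)p+\zeta$, where $\zeta=\cM\Theta u$ is a function of $y$. Extend $w'$ and $w_0$ to all real times, and let $\hat p$ be the conditional mean of $p$ given the entire path of $y$. By Gaussianity, $\hat p$ is the output of the noncausal Wiener filter. Both $\hat p$ and $p-\hat p$ are stationary, with
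\[
\|p-\hat p\|_P^2=\iota v,\qquad\|\hat p\|_P^2=\iota\phi v .
\]
The error $p-\hat p$ is orthogonal to every square-integrable function of $y$. Therefore
\[
J_0=\iota v+\|\hat p+\zeta\|_P^2,\quad J_r=(1+r)^2\iota v+\|(1+r)\hat p+\zeta\|_P^2 .
\]
The triangle inequality gives $r\|\hat p\|_P\le\|\hat p+\zeta\|_P+\|(1+r)\hat p+\zeta\|_P$. Inserting \eqref{up} and letting $n\to\infty$, we get
\[
r\sqrt{\phi v}-\sqrt{(\kappa-1)v}\le\sqrt{\kappa(1+r^2\phi)-(1+r)^2v}.
\]
The left side is positive, since $\kappa\beta>(\kappa-1)^2$. Squaring and using $v(1+\phi)=\phi$ yields
\[
2rv\big(1-\sqrt{(\kappa-1)\phi}\big)\le\kappa\beta+(\kappa-1)\phi r^2=2\kappa\beta .
\]
Since $\kappa\beta/(rv)=\sqrt{\kappa(\kappa-1)/v}$, this says that $\vartheta(\kappa,\beta_*)\ge1$. But $\vartheta$ is strictly increasing in $\kappa$, so Lemma~\ref{lemC} gives $\vartheta(\kappa,\beta_*)<1$, a contradiction.

Finally, let $\kappa$ be finite and consider an LTI solution. Taking $\theta=0$ and $\theta=1$ in \eqref{static} gives $\|T_{w_0z}\|_2^2\le\eps$ and $\|T_{wz}\|_\infty^2\le\kappa b^2+\eps$. The transfer matrix from $w'$ to $z$ is $\Theta\cM+T_{w_0z}$. Hence
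\[
|T_{w_0z}(\jmath\omega)U_2|\ge2^{-1/2}-\sqrt{\kappa b^2+\eps},\qquad|\omega|\le1 .
\]
For large $n$, this contradicts $\|T_{w_0z}\|_2^2\le\eps$.
\end{proof}

\section{Example}\label{s5}

We evaluate the results analytically for the six agents in \cite[Section V]{ljc}:
\begin{gather*}
A=\begin{bmatrix}-2&2\\-1&1\end{bmatrix},\quad B_0=\begin{bmatrix}0&0\\0.5&0\end{bmatrix},\\
B_1=\begin{bmatrix}1\\0.6\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-2\end{bmatrix},\\
C_1=[1\ \ 0],\quad C_2=[1\ \ 0.8],\quad D_0=[0\ \ 1],\quad D_1=0.1 .
\end{gather*}
The design reported there has $\gamma_2=2$ for the outer loop alone and the $H_\infty$ bound $1.5808$ for both loops.

Direct calculation gives
\begin{gather*}
C_1(sI-A_0)^{-1}B_2=\frac{s-5}{\det(sI-A_0)},\\
Y_1=\frac{0.1s^2+1.58s+0.36}{\det(sI-A+GC_2)} .
\end{gather*}
Thus $Y_1^{-1}\in RH_\infty$, and \eqref{vis} holds. As $Q$ varies, $\Xi=Z(Q)/(s+1)$ ranges over all functions in $RH_2$ with $\Xi(5)=C_1(5I-A)^{-1}G$. Likewise, $T_1(Q)$ ranges over all functions in $RH_2$ whose value at $5$ is $C_1(5I-A)^{-1}B_1=13/75$. The maximum principle and the choice $T_1=\frac{13}{75}\frac{\alpha+5}{s+\alpha}$ with $\alpha\to\infty$ give
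\[
\gamma_{\infty*}=13/75\approx0.1733 .
\]

To compute $\gamma_{2*}$, we may take the Kalman gain $G\approx[0.5584\ \ 0.7792]^T$, for which $\|C_1X_0\|_2^2\approx0.27557$ and $\Xi(5)\approx0.12640$. The innovations are white, and their past is orthogonal to the estimation error, so $\|T_0(Q)\|_2^2=\|C_1X_0\|_2^2+\|\Xi\|_2^2$. The least value of $\|\Xi\|_2^2$ is $10\,\Xi(5)^2$. Hence $\gamma_{2*}\approx1.475$.

No LTI law approaches both values. By Theorem~\ref{th1}, it suffices to examine the parameters $Q$. The second entry $\tau(s)$ of $T_0(Q)$ satisfies
\[
s(s+1)T_1(Q)=s+0.2+(0.1s^2+1.58s+0.36)\,\tau .
\]
If $\|T_1(Q)\|_\infty\to13/75$ along a sequence, then $T_1(Q)\to13/75$ throughout the open right half-plane, by Montel's theorem and the maximum principle. The pointwise limit of $\tau$ then tends to $26/15$ as $s\to+\infty$. Since $|\tau(s)|\le\|\tau\|_2/\sqrt{2s}$ for $s>0$, the $H_2$ norms must diverge.

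The adaptive protocol of Theorem~\ref{th2} comes arbitrarily close to both $\gamma_{2*}$ and $\gamma_{\infty*}$, in the sense of part ii). Because \eqref{vis} holds, the same protocol meets every solvable pair up to the additive $\eps$ alone.

\section{Conclusions}\label{s6}

For identical linear agents on a connected undirected graph, we have characterized the pairs of $H_2$ and $H_\infty$ consensus levels that LTI control can achieve, and realized each by a distributed complementary protocol. For long-run average performance, with noisy measurements and admissible disturbances, one adaptive protocol meets all these pairs up to an arbitrarily small additive error and the sharp factor $\kappa_*\approx1.1588$ in the squared levels. Finite-horizon guarantees, disturbances that depend on the noise, and bounds on the protocol order are left for future work.

\end{document}
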